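# Multiscale SVD, Noise and Lipschitz Parametrization in High Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a distribution $\mu$ in $\mathbb R^D$ lies on a $k$-dimensional manifold, its local covariance matrices have only $k$ large eigenvalues. We prove a converse that holds for every compactly supported distribution and stays effective when $k$ is large. Compute local covariances in Gaussian windows centered at noisy data points. Let $\mathcal J$ be the normalized variance missed by the top $k$ components, averaged over the data and integrated over scales. If the support has diameter 1, then $\mu$ is within $\delta$ in total variation of the image of the uniform distribution on $[0,1]^k$ under a map with Lipschitz constant at most $(2k/\delta)^Ce^{C\mathcal J/(k\delta)}$, where $C$ is universal. The bound does not involve $D$, it is polynomial in $k$ in the natural regime $\mathcal J=O(k)$, and its exponential factor is optimal up to the value of $C$. No density, doubling, topological or smallness assumption is made. If only scales above a noise level $\sigma$ are used, the parametrization is accurate to $C\sigma\sqrt{k+\mathcal J/\delta}$. We also prove a discrete Reifenberg packing theorem with optimal dependence on $k$.

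## 1 Introduction

Little, Maggioni and Rosasco [1] study data through the singular values of local covariance matrices across scales. They assume that the data are close to $k$-planes, spread out along those planes, and have $k$-dimensional volume growth. They then show that about $k\log k$ noisy points per ball reveal $k$. Their motivation is the theory of Jones' $\beta$-numbers, which turns multiscale flatness into global geometry.

In an application the singular values are observed and the geometry is unknown, so one needs the opposite implication. Suppose that all but $k$ singular values are small. Must the data be a well-behaved function of $k$ latent variables, and how well-behaved is that function when $k$ and $D$ are large?

For $k=1$, questions of this type are answered by the traveling salesman theorems of Jones and Lerman [2, 5]. For $k\ge2$, the parametrization theorems based on flatness that we know in the literature require regular volume growth or a coherent family of approximating planes. Their constants come from covering arguments, which lose factors exponential in the dimension.

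We remove these requirements and obtain:

(i) a parametrization by exactly $k$ uniform latent variables, with Lipschitz constant polynomial in $k$ and independent of $D$ (Theorem 1);

(ii) a packing bound showing that flatness alone controls volume, with universal constants per intrinsic dimension (Theorem 2).

Both results use a feature that is a technical obstacle in [1]: the center of each window is a noisy point. Section 6 discusses earlier work and the origin of the tools.

## 2 Multiscale Geometric Analysis and Parametrization

### 2.1 Singular values at a noisy center

Let $X\sim\mu$ have compact support $\mathcal M\subset\mathbb R^D$, and let $N\sim\mathcal N(0,I_D)$ be independent of $X$. For $y\in\mathbb R^D$ and $r>0$, let $X_{y,r}$ have distribution
$$\mu_{y,r}(dx)\propto e^{-|x-y|^2/2r^2}\mu(dx).$$
Let $\lambda_1^2\ge\dots\ge\lambda_D^2$ be the eigenvalues of $\operatorname{cov}(X_{y,r})$. For $1\le k<D$ and $\sigma\ge0$, define
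$$\beta^2(y,r)=\frac1{r^2}\sum_{i>k}\lambda_i^2,\qquad 
\mathcal J_k(\mu,\sigma)=\int_\sigma^\infty\mathbb E\,\beta^2(X+rN,r)\,\frac{dr}r. \tag{2.1}$$
We call $\mathcal J_k$ the *energy*. It is unchanged when the data and $\sigma$ are rescaled together.

Let $L(y,r)$ be the affine $k$-plane through $\mathbb EX_{y,r}$ spanned by the top $k$ eigenvectors, with ties broken measurably. Since $\mu_{y,r}$ is the law of $X$ given $X+rN=y$,
$$\mathbb E\,\beta^2(X+rN,r)=r^{-2}\,\mathbb E\operatorname{dist}\big(X,L(X+rN,r)\big)^2. \tag{2.2}$$
Any other measurable choice of $k$-planes can only increase the right-hand side.

If $p_r$ is the density of $X+rN$, then $\operatorname{cov}(X_{y,r})=r^2I+r^4\nabla^2\log p_r(y)$. Thus $\mathcal J_k(\mu,\sigma)$ is obtained from the law of the noisy data $X+\sigma N$ by further smoothing, with no deconvolution.

### 2.2 Example: a segment with outliers

The choice of window matters. In the plane, spread mass $1/2$ uniformly on $[0,1]\times\{0\}$. Put mass $2^{-g}/2n$ at each point $(i2^{-g},2^{-g})$, for $1\le g\le n$ and $1\le i\le2^g$.

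Consider the version of $\beta^2$ computed in a ball of radius $r$ about a data point at height $h$, with $k=1$. It vanishes for $r<h/2$. For $2h\le r\le1$, comparison with the horizontal axis bounds it by
$$\frac Cn\sum_{g\le n,\ 2^{-g}\le2r}(2^{-g}/r)^2.$$
Its integral against $dr/r$ is therefore bounded, uniformly in $n$ and in the point.

However, the discs of radius $2^{-g}/4$ about the atoms are disjoint, so a curve carrying mass $3/4$ has length at least $n/8$. Theorem 1 below is therefore false for balls centered at data points.

## 3 Setting and Main Results

### 3.1 Notation

The letters $c,C$ denote positive universal constants, which may change from line to line. We write $B_x(r)$ for a closed ball, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. We set $\ell_j=8^{-j}$ and
$$\theta(x,\rho)=\sup_{s\ge\rho}\ \mu(B_x(s))^{1/k}/s .$$

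### 3.2 Main results

**Theorem 1.** *Let $\sigma\ge0$ and $0<\delta<1$, and suppose that $\mathcal J:=\mathcal J_k(\mu,\sigma)<\infty$. There is a map $f:[0,1]^k\to\mathbb R^D$ with*
$$\operatorname{Lip}(f)\le\Big(\frac{2k}\delta\Big)^{C}\exp\Big(\frac{C\mathcal J}{k\delta}\Big)\operatorname{diam}\mathcal M, \tag{3.1}$$
*and a coupling of $X\sim\mu$ with $U$ uniform on $[0,1]^k$, such that*
$$\mathbb P\Big(|X-f(U)|>C\sigma\sqrt{k+\mathcal J/\delta}\Big)\le\delta .$$
*In particular, if $\sigma=0$ then $X=f(U)$ with probability at least $1-\delta$.*

When $\mathcal J=O(k)$ and $\delta$ is fixed, the error is of order $\sigma\sqrt k$, whereas the noise has length about $\sigma\sqrt D$.

The second theorem holds for arbitrary planes. Fix $a>0$ and put $r_n=a2^{-n/2}$ for $n\in\mathbb Z$. Let $L_n(y)$ be affine $k$-planes depending measurably on $y$, and set
$$J(x)=\sum_{n:\,r_n\ge\sigma}r_n^{-2}\,\mathbb E\operatorname{dist}\big(x,L_n(x+r_nN)\big)^2 .$$

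**Theorem 2.** *There is a universal $C_1\ge1$ with the following property. For every ball $B_{x_0}(R)$ there is a probability measure $\omega$ on $\mathbb R^D$ such that*
$$\omega(B_x(\rho))\ge e^{-C(k+J(x))}(\rho/R)^k$$
*whenever $x\in B_{x_0}(R)$, $0<\rho\le R$ and $\rho\ge C_1\sigma\sqrt{k+J(x)}$. Hence every disjoint family of such balls satisfies*
$$\sum_i\rho_i^k\,e^{-CJ(x_i)}\le(CR)^k. \tag{3.2}$$

*Proof.* See Appendix 7. ∎

Take $L_n=L(\cdot,r_n)$ and average over $a\in[1,\sqrt2]$ against $da/a$. By (2.2), some $a$ satisfies
$$\int J\,d\mu\le3\mathcal J. \tag{3.3}$$

#### 3.2.1 Technical Results

The first proposition says that, until the density becomes large, the approximating plane fails or turns only polynomially many times.

**Proposition 1.** *Let $\operatorname{diam}\mathcal M\le1$ and $0<\sigma<1$. Put $\epsilon=1/(2000k)$ and $S=C_0(k+\mathcal J)/\delta$, where $C_0$ is a large universal constant. There are functions $\phi_j\ge0$ and symmetric matrix fields $0\preceq F_j\preceq I$ with $\operatorname{tr}F_j\le k$, for $j\ge0$, and a set $G$ with $\mu(G)\ge1-\delta/4$, such that:*

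*(i) If $|x-x'|\le2\ell_j$, then $|\phi_j(x)-\phi_j(x')|+\|F_j(x)-F_j(x')\|\le8\epsilon^3$.*

*(ii) If $\epsilon^2|x-x'|\le\ell_j<8\epsilon^2|x-x'|$ and $w=(x-x')/|x-x'|$, then*
$$1-\langle F_j(x)w,w\rangle\le\epsilon+64\epsilon^{-1}\big(\phi_j(x)+\phi_j(x')\big).$$

*(iii) Let $x\in G$, $\ell_n\ge\sigma$ and $\theta(x,\ell_n)\le2^m$, with $m\ge0$ an integer. At most $(S(m+1))^{13}$ indices $j\le n$ have $\phi_j(x)>\epsilon^2/2$. The same bound holds for the size of any family of intervals $[j',j]\subset[0,n]$ with disjoint interiors and $\|F_j(x)-F_{j'}(x)\|>\epsilon/2$.*

*Proof.* See Appendix 8. ∎

The second proposition is deterministic. Let $E\subset\mathbb R^D$ be finite, of diameter at most 1. Choose nested sets $E_0\subset E_1\subset\cdots$, where $E_j$ is a maximal subset of $E$ with mutual distances greater than $\ell_j$. Link each point of $E_{j+1}$ to a nearest point of $E_j$.

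The *cell* $Q$ of generation $j$ with center $x_Q\in E_j$ consists of the points whose chain of links passes through $x_Q$. Its side is $\ell(Q)=\ell_j$. Cells form a tree, and cells of different generations are regarded as distinct. A point is within $\ell_j/7$ of its ancestor in $E_{j+1}$, so
$$E\cap B_{x_Q}(\ell(Q)/4)\subset Q\subset B_{x_Q}(2\ell(Q)). \tag{3.4}$$

Suppose that some cells are *marked*, including the root and all cells of a generation $j_*$ made of singletons. For a cell $R$ of generation less than $j_*$ and $x\in R$, let $h_R(x)$ be the side of the largest marked cell that contains $x$ and is $R$ or a descendant of $R$. Given a probability measure $\nu$ with support $E$, put
$$b(Q)=\ell(Q)\,\nu(Q)^{1-1/k}.$$
For pairwise disjoint cells, Hölder's inequality gives
$$\sum b(Q)\le\Big(\sum\ell(Q)^k\Big)^{1/k}\nu\Big(\bigcup Q\Big)^{1-1/k}. \tag{3.5}$$

**Proposition 2.** *Assume the following for some $\Gamma\ge1$.*

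*(P1) Pairwise disjoint cells with sides at most $\rho$ and centers in a ball of radius $\rho$ satisfy $\sum\ell(Q)^k\le(\Gamma\rho)^k$.*

*(P2) Each cell $R$ of generation less than $j_*$ has an orthogonal projection $\pi_R$ of rank $k$ with*
$$|x-x'|\le\Gamma\big(|\pi_R(x-x')|+h_R(x)+h_R(x')\big)\qquad(x,x'\in R).$$

*Then some $g:[0,1]^k\to E$ sends Lebesgue measure to $\nu$ and, for every $\delta>0$, agrees outside a set of measure $\delta$ with a map of Lipschitz constant at most*
$$Ck^3\Gamma^5\delta^{-1}\sum_{Q\ \mathrm{marked}}b(Q).$$

*Proof.* See Appendix 9. ∎

*Proof of Theorem 1.* Rescale so that $\operatorname{diam}\mathcal M=1$, and first let $\sigma>0$.

**Discretization.** Put $M=12\mathcal J/\delta$ and $\rho_*=8C_1\sigma\sqrt{k+M}$. If $\rho_*\ge1$, a constant map suffices. Otherwise let $G'=\mathcal M\cap G\cap\{J\le M\}$. By (3.3), $\mu(G')\ge1-\delta/2$.

Let $E$ be a maximal subset of $G'$ with mutual distances greater than $\rho_*$. Let $\nu$ be the law of the point of $E$ nearest to $X$. Let $j_*$ be the first index with $\ell_{j_*}\le\rho_*$.

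By (3.4), disjoint cells have disjoint balls $B_{x_Q}(\max\{\ell(Q),\rho_*\}/8)$. A family in (P1) with at least two members has $2\rho>\rho_*$, so (3.2) applies to these balls. Thus (P1) holds with
$$\Gamma=\epsilon^{-2}e^{C(1+M/k)}.$$

**Marking.** Mark the root and generation $j_*$. Write $F(Q)=F_j(x_Q)$ for a cell of generation $j$. Working downwards through $0<j<j_*$, mark $Q$ if
$$\phi_j(x_Q)>\epsilon^2\quad\text{or}\quad\|F(Q)-F(Q^*)\|>\epsilon,$$
where $Q^*$ is the nearest marked proper ancestor of $Q$.

We verify (P2). It is trivial for marked $R$. For unmarked $R$, let $\pi_R$ project onto the top $k$ eigenvectors of $F(R^*)$. Given distinct $x,x'\in R$, choose $j$ and $w$ as in Proposition 1(ii). Then $\ell_j<\ell(R)$. If $h_R(x)$ or $h_R(x')$ is at least $\ell_j$, (P2) follows from $|x-x'|\le\epsilon^{-2}\ell_j$.

Otherwise the generation-$j$ cells of $x$ and $x'$ are unmarked and have nearest marked ancestor $R^*$. By (i), $\phi_j(x),\phi_j(x')\le2\epsilon^2$ and $\|F_j(x)-F(R^*)\|\le2\epsilon$. The $(k+1)$-st eigenvalue of $F(R^*)$ is at most $k/(k+1)$, so (ii) gives
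$$\frac{|w-\pi_Rw|^2}{k+1}\le1-\langle F(R^*)w,w\rangle\le259\epsilon .$$
Hence $|\pi_Rw|\ge1/2$, and (P2) holds.

**Summing over marked cells.** Generation $j_*$ contributes at most $\Gamma$, by (P1) and (3.5). Define the *level* of any other marked cell $Q$ as the least $m\ge0$ with $\theta(x_Q,\ell(Q))\le2^m$.

By (i) and (iii), applied at $x=x_Q$, a cell of level $m$ has at most $3(S(m+1))^{13}$ marked ancestors, itself included. Grouping by this number splits level $m$ into that many families of pairwise disjoint cells.

Fix one family, with $m\ge1$. Each of its cells has a ball $B_{x_Q}(\rho_Q)$ with $\rho_Q\ge\ell(Q)$ and $\mu$-mass greater than $(2^{m-1}\rho_Q)^k$. Select disjoint balls greedily by decreasing radius. The selected radii satisfy $\sum\rho^k\le2^{-(m-1)k}$. Applying (P1) in the tripled balls gives
$$\sum\ell(Q)^k\le(6\Gamma2^{-m})^k .$$
This bound also holds for $m=0$, directly from (P1). By (3.5),
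$$\sum_{Q\ \mathrm{marked}}b(Q)\le C\Gamma S^{13}\sum_{m\ge0}(m+1)^{13}2^{-m}\le C\Gamma S^{13}.$$

**Conclusion.** Apply Proposition 2 with $\delta/2$. It gives $g$, and a map $f$ with $\operatorname{Lip}(f)\le Ck^3\Gamma^6S^{13}/\delta$. Since $S\le C_0(k/\delta)e^{\mathcal J/k}$, this is (3.1). Couple $X$ and $U$ so that $g(U)$ is the point of $E$ nearest to $X$. With probability at least $1-\delta$ we have $X\in G'$ and $f(U)=g(U)$, and then $|X-f(U)|\le\rho_*$.

For $\sigma=0$, apply this result with $\sigma_n\downarrow0$. Along a subsequence the maps converge uniformly and the couplings converge weakly. The limit satisfies $\mathbb P(|X-f(U)|>s)\le\delta$ for every $s>0$. ∎

## 4 The manifold case

The natural size of the energy is linear in $k$. Let $\mathcal M$ be a closed $k$-dimensional submanifold of reach $R$. Let $V$ be its volume divided by that of a $k$-ball of radius $R$, and put $k'=k+\log_+V$. Then every $\mu$ on $\mathcal M$ satisfies
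$$\mathcal J_k(\mu,0)\le Ck'. \tag{4.1}$$

We use two standard facts [24, 25]. The affine tangent planes satisfy $\operatorname{dist}(x,T_z)\le|x-z|^2/2R$ for $x,z\in\mathcal M$. For $s\le1$, the manifold has an $sR$-net of at most $V(C/s)^k$ points.

Put $r_*=R/\sqrt{k'}$. The I-MMSE formula [16] states that
$$\int_{r_*}^\infty r^{-2}\,\mathbb E\operatorname{tr}\operatorname{cov}(X\mid X+rN)\,\frac{dr}r=I(X;X+r_*N). \tag{4.2}$$
Conditioning on the nearest point of an $R$-net bounds this mutual information by $\log(VC^k)+R^2/2r_*^2\le Ck'$.

For $r\le r_*$, use in (2.2) the tangent plane at a point $z\in\mathcal M$ nearest to $X+rN$. Then $|z-X|\le2rZ$, where $Z$ is the supremum of $|\langle N,w\rangle|$ over unit secants $w$ from $X$. By the two facts above, these secants have $s$-covering number at most $e^{Ck'}s^{-2k}$. Dudley's bound and Gaussian concentration give $\mathbb EZ^4\le Ck'^2$. Thus $\mathbb E\beta^2\le Ck'^2r^2/R^2$, and integration proves (4.1).

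The same scaling occurs without smoothness. Using product planes in (2.2) shows that
$$\mathcal J_{k_1+k_2}(\mu_1\otimes\mu_2,\sigma)\le\mathcal J_{k_1}(\mu_1,\sigma)+\mathcal J_{k_2}(\mu_2,\sigma).$$
So a product of $k$ copies of any measure of finite one-dimensional energy has energy $O(k)$.

### 4.1 Example: the exponential factor is necessary

Let $\delta<1/2$. Put mass $1-2\delta$ at the origin and mass $2\delta/n$ at each point $e_i/\sqrt2$ of $\mathbb R^n$. By (4.2), the energy is at most the Shannon entropy of $\mu$, so $\mathcal J\le1+2\delta\log n$.

A set of mass $1-\delta$ contains at least $n/2$ of the points $e_i/\sqrt2$, and these are at mutual distance 1. Subdividing the cube gives
$$1+\sqrt k\operatorname{Lip}(f)\ge(n/2)^{1/k}\ge\tfrac12\exp\Big(\frac{\mathcal J-1}{2k\delta}\Big).$$
The exponent in (3.1) is therefore optimal up to a universal factor. By (3.3), the same example shows that the weight in (3.2) must decay exponentially in $J$, at a rate independent of $k$.

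## 5 Extensions

(i) Theorem 1 applies directly to the empirical measure $\tilde\mu_n$ of $n$ samples of $X+\sigma N$. Use the planes $L(\cdot,\sqrt{r^2+\sigma^2})$ of $\mu$ as competitors in (2.2). For all $n$ and all $s\ge\sigma>0$, this gives
$$\mathbb E\,\mathcal J_k(\tilde\mu_n,s)\le8\mathcal J_k(\mu,s)+\sigma^2D/s^2 .$$
The last term equals $k$ when $s\sqrt k=\sigma\sqrt D$. This matches the order of the smallest ball radius used in [1].

(ii) Three questions are left open. We do not know whether the factor $k^C$ in (3.1) can be removed. The construction is not claimed to be computationally efficient. Finally, finite energy is proved to be sufficient for parametrization, and no characterization of Lipschitz images is claimed.

## 6 Overview of previous work on flatness and parametrization

Jones [2], Okikiolu [3] and Schul [4] characterized subsets of rectifiable curves in the plane, in $\mathbb R^D$ and in Hilbert space. The closest predecessor of Theorem 1 is Lerman's theorem [5], in which mass-normalized $L^2$ $\beta$-numbers yield a curve of controlled length carrying a definite part of an arbitrary measure. Badger and Schul [6] characterized the measures carried by rectifiable curves.

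For $k\ge2$, David and Semmes [7] treat Ahlfors regular sets. David and Toro [8] construct bi-Lipschitz maps from coherent families of planes. Azzam and Tolsa [9] deduce rectifiability from a square function when the upper density is positive and finite. They also record Jones' conjecture that some square function condition should give Lipschitz images without absolute continuity.

The packing theorems closest to Theorem 2 are those of Naber and Valtorta [10] and of Edelen, Naber and Valtorta [11, 12]. They use balls, normalize by $r^k$, and have dimension-dependent constants. Azzam and Schul [13] relate $\beta$-numbers to Hausdorff measure for lower content regular sets. Badger and Schul [14] build higher-dimensional Lipschitz images from covering information, without flatness. Polynomial dependence on dimension is known in the opposite direction, for the affine approximation of Lipschitz functions [15].

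Several ingredients below are borrowed.

- The filtering equations are those of stochastic localization [17, 18]. Lemma 1 follows from them, and for $k=D$ it reduces to the Euclidean case of Ni's entropy formula [19].
- The telescoping argument for Theorem 2 is modeled on regret bounds in online density estimation [20].
- The cells are of Christ's type [26]. Stopping when the plane turns or the density grows comes from corona decompositions [7, 9].
- Lemma 3 is a discrete form of the bounded variation of monotone maps [22].

To my knowledge, the use of noisy centers to obtain dimension-free packing and turning estimates, the transport construction of Proposition 2, and Theorems 1 and 2 are new.

## 7 Appendix: Proof of Theorem 2

We define $\omega$ by running a Kalman filter along the planes and feeding it simulated observations. Reindex so that $R\le\sqrt k\,r_0<\sqrt2R$.

### 7.1 The measure

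Let $z_0=x_0$ and draw $y_0\sim\mathcal N(x_0,r_0^2I)$. At step $n\ge0$, let $\Pi_n$ be the linear orthogonal projection onto the direction of $L_n(y_n)$. Let $z_n'$ be the point of $L_n(y_n)$ nearest to $z_n$, and put $v_n=|z_n-z_n'|/r_n$.

With probability $1-e^{-v_n^2/4}$, stop and output $z_n$. Otherwise draw $w_n\sim\mathcal N(z_n',r_n^2(I+\Pi_n))$ and set
$$z_{n+1}=z_n'+\tfrac12\Pi_n(w_n-z_n'),\qquad y_{n+1}=\tfrac12(y_n+w_n).$$

Given the past, the expected displacement at step $n$ is at most
$$r_n\Big(\sup_{v\ge0}ve^{-v^2/4}+\sqrt{k/2}\Big)\le2\sqrt k\,r_n .$$
So if the process never stops, $z_n$ converges almost surely, and we output its limit. Let $\omega$ be the law of the output. By Markov's inequality, once step $n$ is reached,
$$|\text{output}-z_n|\le C\sqrt k\,r_n\quad\text{with conditional probability at least }\tfrac12. \tag{7.1}$$

### 7.2 Comparison with observations of a fixed point

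Fix $x\in B_{x_0}(R)$ with $J=J(x)<\infty$. Under $\mathbb P_x$, run the same recursion without stopping, with
$$y_0=x+r_0N_{-1},\qquad w_n=x+r_nN_n,$$
where the $N_n$ are independent standard Gaussians. Then $y_n\sim\mathcal N(x,r_n^2I)$. Put
$$e_n=(x-z_n)/r_n,\qquad d_n=(I-\Pi_n)(x-z_n')/r_n .$$
We have $|e_0|^2\le k$ and $\sum_{n\ge0,\,r_n\ge\sigma}\mathbb E_x|d_n|^2\le J$. The update gives
$$\tfrac12|e_{n+1}|^2=|d_n|^2+\tfrac14|\Pi_n(e_n-N_n)|^2 . \tag{7.2}$$

Let $\Lambda_n$ be the logarithm of the ratio of the conditional density of $w_n$ under $\mathbb P_x$ to its simulated density. Then
$$\Lambda_n=\tfrac k2\log2-\tfrac12|\Pi_nN_n|^2+\tfrac14|\Pi_n(e_n+N_n)|^2+\tfrac12|d_n|^2+\langle d_n,N_n\rangle .$$
When we add (7.2), the tangential noise cancels:
$$\Lambda_n+\tfrac12|e_{n+1}|^2=\tfrac k2\log2+\tfrac12|\Pi_ne_n|^2+\tfrac32|d_n|^2+\langle d_n,N_n\rangle .$$
Also $v_n=|(I-\Pi_n)e_n-d_n|$, so $\frac14v_n^2\le\frac12|(I-\Pi_n)e_n|^2+\frac12|d_n|^2$. Therefore
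$$\Lambda_n+\tfrac14v_n^2\le\tfrac k2\log2+\tfrac12|e_n|^2-\tfrac12|e_{n+1}|^2+2|d_n|^2+\langle d_n,N_n\rangle . \tag{7.3}$$

The initial draw has log density ratio $\Lambda_{-1}=\frac12|e_0|^2+\langle e_0,N_{-1}\rangle$. The simulated law of $(y_0,w_0,\dots,w_{n-1})$, restricted to runs that reach step $n$, has density $e^{-Z_n}$ with respect to $\mathbb P_x$, where
$$Z_n=\Lambda_{-1}+\sum_{0\le l<n}\big(\Lambda_l+\tfrac14v_l^2\big).$$

Suppose that $n\ge1$ and $r_{n-1}\ge\sigma$. Summing (7.3) gives
$$Z_n\le k\log(r_0/r_n)+k+2\sum_{0\le l<n}|d_l|^2+M_n,$$
where $M_n$ is a martingale with $\mathbb E_xM_n^2\le k+J$. From (7.2),
$$\mathbb E_x|e_{l+1}|^2\le\tfrac12\mathbb E_x|e_l|^2+\tfrac k2+2\,\mathbb E_x|d_l|^2,$$
so $\mathbb E_x|e_n|^2\le k+2J$. Thus, with $\mathbb P_x$-probability at least $1/2$,
$$Z_n\le k\log(r_0/r_n)+C(k+J)\quad\text{and}\quad|e_n|^2\le C(k+J).$$
Combining this with (7.1), we obtain a universal $C_1>1$ such that
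$$\omega\big(B_x(C_1\sqrt{k+J}\,r_n)\big)\ge\tfrac14e^{-C(k+J)}(r_n/r_0)^k .$$

Choose the least $n\ge0$ with $C_1\sqrt{k+J}\,r_n\le\rho$. The assumptions on $\rho$ give $n\ge1$ and $r_{n-1}\ge\sigma$. They also give $r_n/r_0\ge c(\rho/R)(1+J/k)^{-1/2}$. Since $(1+J/k)^{k/2}\le e^{J/2}$, the theorem follows. ∎

## 8 Appendix: Proof of Proposition 1

### 8.1 Definitions, and parts (i) and (ii)

Let $P=r^{-2}\operatorname{cov}(X_{y,r})$. Let $\Pi$ project onto its top $k$ eigenvectors, and put $\Delta=\|P-\Pi\|_F$. Fix a smooth function $\zeta$ with values in $[0,1]$, equal to 1 on $[0,1/64]$ and to 0 on $[1/16,\infty)$. Put $F=\zeta(\Delta^2)\Pi$.

Let $\xi$ be uniform on $[0,1]$ and independent of everything else. With $r=8^\xi\epsilon^{-3}\ell_j$ and $y=x+rN$, define
$$F_j(x)=\mathbb E\,F(y,r),\qquad 
\phi_j(x)=\mathbb E\Big[\min\Big\{1,\frac{\operatorname{dist}(x,L(y,r))}r\Big\}+\mathbf 1_{\Delta(y,r)>1/8}\Big].$$

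The total variation distance between $\mathcal N(x,r^2I)$ and $\mathcal N(x',r^2I)$ is at most $|x-x'|/r$. This proves (i).

For (ii), put $\rho=|x-x'|$, so that $\epsilon^{-1}\le r/\rho\le64\epsilon^{-1}$. For every $y$,
$$1-\langle Fw,w\rangle\le\mathbf 1_{\Delta>1/8}+\min\{1,\operatorname{dist}(x,L)/\rho\}+\min\{1,\operatorname{dist}(x',L)/\rho\}.$$
Take expectations. In the last term, replace $x+rN$ by $x'+rN$ at a cost of at most $\rho/r\le\epsilon$. The inequality $\min\{1,s/\rho\}\le(r/\rho)\min\{1,s/r\}$ then gives (ii).

### 8.2 An entropy identity

Let $Y_t=tX+B_t$, where $B$ is an independent Brownian motion. The law of $X$ given the observations up to time $t$ is $\mu_t=\mu_{y,r}$, with $y=Y_t/t$ and $r=t^{-1/2}$. A subscript $t$ denotes evaluation at this pair. Let $\bar x_t$ be the mean of $\mu_t$.

We use the standard filtering equations [17, 18]. For compactly supported $\mu$, the processes
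$$\mathrm{KL}(\mu_t\|\mu)-\tfrac12\int_0^t\operatorname{tr}\operatorname{cov}(\mu_s)\,ds\qquad\text{and}\qquad\operatorname{cov}(\mu_t)+\int_0^t\operatorname{cov}(\mu_s)^2\,ds$$
are continuous martingales in the filtration of $Y$. In particular,
$$dP_t=(P_t-P_t^2)\,\frac{dt}t+dM_t \tag{8.1}$$
for a matrix martingale $M$. We write $[M]$ for its quadratic variation in the Frobenius norm.

**Lemma 1.** *Let $W_t=\mathrm{KL}(\mu_t\|\mu)+\frac12\operatorname{tr}P_t-\frac k2\log t$. For $T_0>0$ and every bounded stopping time $\tau\ge T_0$,*
$$\mathbb EW_\tau-\mathbb EW_{T_0}=\mathbb E\int_{T_0}^\tau\Big(\beta_t^2-\tfrac12\Delta_t^2\Big)\frac{dt}t .$$

*Proof.* The drift of $W$ is $\frac12(2\operatorname{tr}P-\operatorname{tr}P^2-k)\,dt/t$, and $\Delta^2=\operatorname{tr}P^2-2(\operatorname{tr}P-\beta^2)+k$. ∎

### 8.3 Stopping at high density

Put $T_0=\epsilon^6/64$, $T_1=\sigma^{-2}$ and $S_m=S(m+1)$. For $C_0$ large, $k$, $\mathcal J$ and $\epsilon^{-1}$ are all at most $S$. Define
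$$\Theta_t=t^{k/2}\int e^{-t|z-\bar x_t|^2/4}\,d\mu(z),\qquad 
\tau=T_1\wedge\inf\big\{t\ge T_0:\Theta_t\ge(2^{m+1}S_m^5)^k\big\}.$$

The variational formula for relative entropy gives $W_t\ge\frac14\operatorname{tr}P_t-\log\Theta_t$. The process $\Theta$ is continuous and $\Theta_{T_0}\le1$. Moreover $\mathbb EW_{T_0}\le1+k\log(8\epsilon^{-3})$ and $\mathbb E\int_{T_0}^{T_1}\beta_t^2\,dt/t\le2\mathcal J$. Lemma 1 therefore yields
$$\mathbb E\operatorname{tr}P_\tau+\mathbb E\int_{T_0}^\tau(\beta_t^2+\Delta_t^2)\frac{dt}t\le CS_m^2. \tag{8.2}$$
Consequently the event $\Omega_m=\{\sqrt\tau\,|X-\bar x_\tau|\ge S_m^5\}$ has probability at most $CS_m^{-8}$.

Suppose that $\theta(x,\ell_n)\le2^m$ and $\ell_n\ge\sigma$. We claim that
$$X=x\ \text{ and }\ \Omega_m\text{ fails}\quad\Longrightarrow\quad\tau\ge\ell_n^{-2}. \tag{8.3}$$
If not, then $\tau<T_1$ and $r=\tau^{-1/2}>\ell_n$. The ball $B_{\bar x_\tau}(sr)$ lies in $B_x((S_m^5+s)r)$. By Minkowski's inequality,
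$$\Theta_\tau\le2^{mk}\int_0^\infty(S_m^5+s)^k\,\frac s2e^{-s^2/4}\,ds\le\big(2^m(S_m^5+C\sqrt k)\big)^k .$$
This is below the stopping threshold, a contradiction.

### 8.4 The plane turns rarely

**Lemma 2.** *Let $K_m$ be the largest number of intervals $[t,t']\subset[T_0,\tau]$ with disjoint interiors and $\|F_{t'}-F_t\|_F\ge\epsilon/4$. Then $\mathbb EK_m\le CS_m^6$.*

*Proof.* We first bound the quadratic variation of $P$ near projections. Let $\Phi(P)=(1+\|P\|_F^2)^{1/2}$. Its Hessian is at least $\Phi^{-3}$ times the identity. Apply Itô's formula and (8.1) to
$$\Psi=\Phi-\operatorname{tr}P/\sqrt{1+k}.$$
If $p_i$ are the eigenvalues of $P$, the first-order drift is $\gamma\,dt/t$, where
$$\gamma=\sum_ip_i(1-p_i)\Big(\frac{p_i}\Phi-\frac1{\sqrt{1+k}}\Big).$$

The last factor has absolute value at most 1, so the terms with $i>k$ contribute at most $\beta^2+\Delta^2$. For $i\le k$, it has absolute value at most $2\Delta/\Phi$, because $|p_i-1|\le\Delta$ and $|\Phi-\sqrt{1+k}|\le\Delta$. Since $p_i\le\Phi$, we get $|\gamma|\le3\sqrt k(\beta^2+\Delta^2)$.

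We also have $\Psi_{T_0}\ge0$ and $\Psi_\tau\le1+\operatorname{tr}P_\tau$. By (8.2), $\mathbb E\int_{T_0}^\tau\Phi^{-3}d[M]\le C\sqrt k\,S_m^2$. Hence
$$\mathbb E\int_{T_0}^\tau\mathbf 1_{\Delta_t\le1/4}\,d[M]_t\le Ck^2S_m^2 . \tag{8.4}$$

On $\{\Delta<1/3\}$ we have
$$\Pi=\frac1{2\pi i}\oint_{|z-1|=1/2}(z-P)^{-1}dz .$$
The first two derivatives of $\Pi$ and of $\Delta^2$ with respect to $P$ are therefore universally bounded there, in the Frobenius norm. Since $\|\Pi\|_F=\sqrt k$, the map $P\mapsto F$ is $C^2$, with first two derivatives bounded by $C\sqrt k$ and supported in $\{\Delta\le1/4\}$.

We track the two factors of $F$ separately, to avoid this $\sqrt k$. The scalar $\zeta(\Delta^2)$ has universally bounded derivatives. Its derivative in the direction $P-P^2$ is at most $C\mathbf 1_{\Delta\ge1/8}\le C\Delta^2$. The derivative of $\Pi$ in that direction vanishes, because $P-P^2$ commutes with $P$. Write
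$$dF=\Pi\,d\zeta+d\Upsilon,\qquad d\Upsilon:=\zeta\,d\Pi+d[\zeta,\Pi],$$
where $d\Upsilon$ vanishes on $\{\Delta>1/4\}$. By Itô's formula, (8.2) and (8.4), both $\zeta$ and $\Upsilon$ have expected drift variation and expected quadratic variation at most $Ck^2S_m^2$ on $[T_0,\tau]$. Consequently $F_t=F_{T_0}+A_t+H_t$, with $H$ a continuous martingale and
$$\mathbb E\int_{T_0}^\tau\|dA\|_F+\mathbb E[H]_\tau\le Ck^3S_m^2 .$$

The derivation of (8.2) in fact gives the bound $C(\mathcal J+k(m+1)+k\log S_m)$ in place of $CS_m^2$, and all the later estimates are linear in this bound. Since $k+\mathcal J\le S$ and $\log S_m\le\log S+m$, the last display improves to $Ck^3S_m\log S$.

An interval counted by $K_m$ either carries variation at least $\epsilon/8$ of $A$, or contains one of the successive times at which $H$ has moved by $\epsilon/16$. The expected number of these times is at most $256\epsilon^{-2}\mathbb E[H]_\tau$. Using the sharper bound and $\epsilon^{-1}=2000k$,
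$$\mathbb EK_m\le Ck^5\big(\mathcal J+k(m+1)+k\log S_m\big).$$

It remains to absorb the logarithm. In the estimate of $\gamma$, the terms with $i\le k$ can be bounded more closely. We have
$$\Big|\frac{p_i}\Phi-\frac1{\sqrt{1+k}}\Big|\le\frac{|p_i-1|}\Phi+\frac{\Delta}{\Phi\sqrt{1+k}},$$
so by Cauchy–Schwarz they sum to at most $2\Delta^2$. Thus $|\gamma|\le3(\beta^2+\Delta^2)$, which saves a factor $\sqrt k$ in (8.4) and in every later estimate. We conclude that
$$\mathbb EK_m\le Ck^{9/2}\big(\mathcal J+k(m+1)+k\log S_m\big)\le CS_m^{11/2}\log S_m\le CS_m^6 .\qquad∎$$

### 8.5 Putting it all together

Define
$$\Xi_m=K_m+\int_{T_0}^\tau\Delta_t^2\,\frac{dt}t+\int_{T_0}^{T_1}\operatorname{dist}(X,L_t)^2\,dt .$$
By Lemma 2, (8.2) and (2.2), $\mathbb E\,\Xi_m\le CS_m^6$. Write $\mathbb P_x$ and $\mathbb E_x$ for conditioning on $X=x$. Let $G$ be the set of $x$ such that
$$\mathbb P_x(\Omega_m)\le\epsilon^3\quad\text{and}\quad\mathbb E_x\Xi_m\le S_m^8\qquad\text{for all }m\ge0 .$$
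Markov's inequality gives $\mu(G^c)\le C\sum_mS_m^{-2}\le\delta/4$.

Take $x,n,m$ as in (iii), and put $t_j=(8^\xi\epsilon^{-3}\ell_j)^{-2}$. The variables $\log t_j$ are uniform on consecutive intervals of length $\log64$. By (8.3), all $t_j$ with $j\le n$ lie in $[T_0,\tau]$, except on an event of $\mathbb P_x$-probability at most $\epsilon^3$.

If $\phi_j(x)>\epsilon^2/2$, then
$$\mathbb E_x\big[\sqrt{t_j}\operatorname{dist}(x,L_{t_j})\big]>\epsilon^2/5\qquad\text{or}\qquad\mathbb P_x\big(\Delta_{t_j}>\tfrac18,\ t_j\le\tau\big)>\epsilon^2/5 .$$
In either case the $j$-th time interval contributes at least $c\epsilon^4$ to $\mathbb E_x\Xi_m$.

If $\|F_j(x)-F_{j'}(x)\|>\epsilon/2$, then $\|F_{t_j}-F_{t_{j'}}\|\ge\epsilon/4$ with probability at least $\epsilon/4$, because this norm never exceeds 1. So each interval in a family as in (iii) contributes at least $\epsilon/8$ to $\mathbb E_xK_m$.

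Both counts are at most $C\epsilon^{-4}S_m^8\le S_m^{13}$. ∎

## 9 Appendix: Proof of Proposition 2

### 9.1 Two ways to divide a domain

A *domain* is a finite union of convex polytopes in $\mathbb R^k$, considered up to null sets. We write $\operatorname{vol}$ and $\operatorname{Per}$ for volume and perimeter. In both lemmata, $K$ is a domain and $\nu_i>0$ are finitely many numbers with sum $\operatorname{vol}K$.

**Lemma 3.** *Let $u_i\in\mathbb R^k$ be distinct, with $|u_i|\le s$. There is a partition of $K$ into domains $K_i$ of volumes $\nu_i$ whose interface areas $A_{il}$ satisfy*
$$\sum_{i<l}|u_i-u_l|A_{il}\le s\operatorname{Per}K .$$

*Proof.* By the existence theorem for semi-discrete optimal transport [21], there are numbers $c_i$ such that the sets
$$K_i=\{v\in K:\ i\text{ maximizes }\langle u_i,v\rangle-c_i\}$$
have the prescribed volumes. The normal from $K_i$ into $K_l$ is $(u_l-u_i)/|u_l-u_i|$. Sum the identities $\int_{\partial K_i}\langle u_i,\mathbf n\rangle=0$. The interfaces contribute $-\sum_{i<l}|u_i-u_l|A_{il}$, and $\partial K$ contributes at most $s\operatorname{Per}K$. ∎

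**Lemma 4.** *There is a partition of $K$ into domains $K_i$ of volumes $\nu_i$ with*
$$\sum\operatorname{Per}K_i\le\operatorname{Per}K+10k\sum\nu_i^{1-1/k}.$$

*Proof.* It suffices to cut off one piece of volume $s^k$ with interface area at most $5ks^{k-1}$, and then repeat.

By averaging over translations, some cubic grid of side $s$ has area at most $k\operatorname{vol}K/s$ inside $K$. Order the resulting pieces by increasing ratio of new boundary to volume. Take pieces until their total volume first reaches $s^k$. This volume is at most $2s^k$, so their new boundary has area at most $4ks^{k-1}$. Trim the last piece with a coordinate hyperplane, which adds at most $s^{k-1}$. ∎

### 9.2 The recursion

We construct a tree of cells called *tops*. Each top $R$ receives a domain $K_R$ of volume $\nu(R)$, and we put $a(R)=\ell(R)\operatorname{Per}K_R$. The root is a top with domain $[0,1]^k$. Tops of generation at least $j_*$ are singletons. They are terminal, and on their domains $g$ equals the corresponding point.

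Let $\eta$ be the largest power of $1/8$ with $14\Gamma^3\eta\le1/2$. Fix a nonterminal top $R$. For $x\in R$, let $Q(x)$ be the marked cell that defines $h(x)=h_R(x)$. Identify the range of $\pi_R$ with $\mathbb R^k$ and put $u(x)=\pi_R(x_{Q(x)}-x_R)$. Then $|u|\le2\ell(R)$, and (P2) gives
$$|x-x'|\le\Gamma\big(|u(x)-u(x')|+3h(x)+3h(x')\big). \tag{9.1}$$

Divide $R$ into clusters as follows. At stage $i$, choose an unassigned point $x_i$ with the largest $h$. Put $H_i=\eta h(x_i)$ and $u_i=u(x_i)$. The cluster $R_i$ is the union of the unassigned cells in $R$ of side $H_i/8$ that contain a point $x$ with $|u(x)-u_i|\le2H_i$. These cells are the *children* of $R$ in the tree of tops.

The numbers $H_i$ are nonincreasing, so each cell considered is either wholly assigned or wholly unassigned. On a cell of side $H_i/8$, the function $u$ is constant if the cell lies in some $Q(x)$, and otherwise varies by at most $H_i/2$. Thus
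$$|u-u_i|\le3H_i\ \text{ and }\ h\le H_i/\eta\ \text{ on }R_i,\qquad|u_i-u_l|\ge H_i+H_l\quad(i\ne l). \tag{9.2}$$
After stage $i$, all of $Q(x_i)$ is assigned. The cells $Q(x_i)$ are therefore disjoint, and (P1) gives
$$\sum_iH_i^k\le(2\Gamma\eta\,\ell(R))^k. \tag{9.3}$$

Use Lemma 3 to divide $K_R$ into domains $K_i$ of volumes $\nu(R_i)$. By (9.2),
$$\sum_iH_i\operatorname{Per}K_i\le\ell(R)\operatorname{Per}K_R+\sum_{i<l}|u_i-u_l|A_{il}\le3a(R).$$
Then use Lemma 4 to divide each $K_i$ among the children in $R_i$. Their sides are $H_i/8$, so
$$\sum_{Q'\text{ child of }R}a(Q')\le\tfrac38a(R)+10k\sum_{Q'\text{ child of }R}b(Q'). \tag{9.4}$$
The factor $3/8$ prevents the losses at successive stages from multiplying.

### 9.3 The total variation

By (9.1) and (9.2), points of $R_i$ and $R_l$ are at distance at most $7\Gamma\eta^{-1}|u_i-u_l|$ when $i\ne l$. Also $\operatorname{diam}R_i\le12\Gamma\eta^{-1}H_i$. The jumps of $g$ across the interfaces created when dividing $K_R$ therefore contribute at most $C\Gamma\eta^{-1}\big(a(R)+\sum a(Q')\big)$ to its total variation.

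Sum over all tops and use (9.4), together with $a(E)=2k$ and $b(E)=1$. This gives
$$|Dg|\big((0,1)^k\big)\le Ck\Gamma^4\sum_{R\text{ top}}b(R). \tag{9.5}$$

To bound the last sum, split the children $Q'$ of $R$ into two classes.

*Children with $\ell(Q')<h$ on $Q'$.* Each is a proper descendant of a marked cell $Q(x)$. By (P1) and (3.5), the children below a given marked cell $Q$ have total $b$ at most $2\Gamma b(Q)$. Each marked cell is used for at most one $R$, namely the lowest top that is $Q$ or an ancestor of $Q$.

*The remaining children.* On those in $R_i$ we have $h\le H_i/8$. By (9.1), they lie in a ball of radius $7\Gamma H_i$. By (P1) and (9.3), summing over all clusters,
$$\sum\ell(Q')^k\le\sum_i(7\Gamma^2H_i)^k\le(\ell(R)/2)^k .$$
By (3.5), their total $b$ is at most $b(R)/2$.

It follows that
$$\sum_{R\text{ top}}b(R)\le2+4\Gamma\sum_{Q\text{ marked}}b(Q).$$
Extend $g$ outside the cube by a fixed point of $E$, which adds at most $2k$ to its variation. Since the root is marked, (9.5) gives
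$$|Dg|(\mathbb R^k)\le Ck\Gamma^5\sum_{Q\text{ marked}}b(Q). \tag{9.6}$$

### 9.4 From bounded variation to a Lipschitz map

Let $\mathsf M$ be the centered maximal function of the measure $|Dg|$ over Euclidean balls. Stein and Strömberg [23] proved the weak-type bound
$$\operatorname{vol}\{\mathsf M>\lambda\}\le Ck\,|Dg|(\mathbb R^k)/\lambda .$$
Their statement for integrable functions extends to finite measures by mollification. Choose $\lambda=Ck|Dg|(\mathbb R^k)/\delta$.

Let $g_s(v)$ be the average of $g$ on $B_v(s)$. Differentiating in $s$ shows that $|g(v)-g_s(v)|\le s\,\mathsf M(v)$ at every continuity point $v$. Let $v,v'$ be continuity points with $\mathsf M\le\lambda$, and put $s=k|v-v'|$. On the segment joining them,
$$\|\nabla g_s\|\le(1+1/k)^k\,\mathsf M(v)\le e\lambda .$$
Hence $|g(v)-g(v')|\le(2k+e)\lambda|v-v'|$. Kirszbraun's theorem extends this restriction of $g$ to the cube with the same Lipschitz constant. Together with (9.6), this proves the proposition. ∎
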